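\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,braket,cite}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\HD}{HD}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Error Exponent for Quantum Two-Party R\'enyi-Private
Hamming Distance against Malicious Parties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to polylogarithmic factors, how accurately two parties
can estimate the Hamming distance of their $n$-bit inputs using quantum
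communication, when each needs information-theoretic R\'enyi differential
privacy against a malicious partner. Fix an order $\alpha>1$ and a privacy
level $\eps>0$. The optimal worst-case expected error is at most
polylogarithmic for $\alpha\le2$, and it is
$\widetilde\Theta(n^{1/2-1/\alpha})$ for $\alpha>2$. The optimal classical
error is $\Theta(\sqrt n)$ at every such order. Alabi and Khabiboulline
proved a quantum advantage for honest, nonpreemptive parties and left open
whether one exists in their retention-robust model, where a party may
measure, retain, alter messages and abort. For R\'enyi privacy, our results
answer this question and give the exponent of the advantage.

The protocol has four messages and $\widetilde O(n)$ qubits. Each party
encodes its data in weak rotations and protects them with a small amount
of noise, and the parties take turns cancelling the error caused by each
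other's noise. The lower bound controls the characteristic function of
the error. It needs only an attack that runs the protocol on a
superposition of inputs.
\end{abstract}

\section{Introduction}

A trusted curator can release the Hamming distance $d=\HD(x,y)$ of two
$n$-bit strings with differential privacy (DP) and constant
error~\cite{DMNS}. Without a curator, Alice holds $x$, Bob holds $y$, and
each must be protected from the other. McGregor et al.~\cite{MMPRTV} showed
that classical information-theoretic protocols then incur error
$\widetilde\Omega(\sqrt n)$.

Alabi and Khabiboulline~\cite{AK} recovered constant error with quantum
messages. Their guarantee holds in the \emph{Klauck-honest nonpreemptive}
(KHNP) model~\cite{Klauck}, in which a party sends exactly the prescribed
states and finishes the protocol. A party who measures the first message
and leaves breaks it. They therefore defined a \emph{retention-robust} (RR)
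model that admits all quantum strategies, gave a classical RR protocol with
error $O(\sqrt n)$, and left the following question open.
\begin{quote}
\emph{Can quantum communication reduce the error when privacy must hold
against every strategy of the other party?}
\end{quote}

We study this question for R\'enyi differential privacy~\cite{Mironov,HRF}.
Privacy of order $\alpha$ bounds a moment of the likelihood ratio between
neighboring inputs, and pure DP is the limit $\alpha\to\infty$. In contrast
to approximate DP, it allows no outcome, however rare, that is possible on
one input and impossible on a neighbor.

Classically, the order does not affect how the error grows with $n$. With
quantum messages it determines the growth: for fixed $\alpha>1$ and
$\eps>0$, the optimal RR error is
\[
 n^{\max\{0,\;1/2-1/\alpha\}}
\]
up to polylogarithmic factors.

\subsection{Contributions}

Table~\ref{tab:main} lists the bounds. As in~\cite{AK}, local computation is
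free, and parties may use exact unitaries and real-valued private
randomness.

\begin{enumerate}
\item We give a four-message, common-output protocol with R\'enyi privacy
against all malicious strategies. It uses no computational assumption,
setup or shared entanglement (Theorem~\ref{thm:upper}).
\item For $\alpha>2$, we prove a lower bound with the same exponent for
quantum protocols with any number of messages (Theorem~\ref{thm:lower}).
\item We show that classical protocols need error $\Omega(\sqrt n)$ for all
fixed $\alpha>1$ and $\eps>0$ (Theorem~\ref{thm:classical}). The separation
thus compares the two kinds of communication under one privacy definition
and one adversary model.
\end{enumerate}

\begin{table}[t]
\caption{Worst-case expected error for fixed $\alpha$ and $\eps$.}
\label{tab:main}
\centering\footnotesize
\begin{tabular}{@{}lll@{}}
\toprule
Model & Privacy & Error\\
\midrule
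KHNP & pure & $O(1)$~\cite{AK}\\
RR & pure & $O(\sqrt n)$~\cite{AK}\\
\addlinespace
RR & order $1<\alpha\le2$ & $O(\log^9 n)$\\
RR & order $\alpha>2$ & $O(n^{1/2-1/\alpha}\log^{\alpha+7}n)$\\
RR & order $\alpha>2$ & $\Omega(n^{1/2-1/\alpha})$\\
Classical RR & order $\alpha>1$ & $\Theta(\sqrt n)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Results and Implications}

\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]
Fix $\alpha\ge2$ and $\eps>0$. Some four-message protocol with
$\widetilde O(n)$ qubits has R\'enyi privacy of order $\alpha$ and level
$\eps$ against malicious parties. When both parties are honest, their
common output has expected error $\widetilde O(n^{1/2-1/\alpha})$ on every
input.
\end{theorem}

At $\alpha=2$ the error is polylogarithmic, and the same protocol serves
all smaller orders. At these orders, malicious quantum parties can be held
to the accuracy of a curator, up to logarithms.

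\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
Fix $\alpha>2$ and $\eps>0$. Every quantum protocol with R\'enyi privacy of
order $\alpha$ and level $\eps$ against malicious parties has expected
error $\Omega(n^{1/2-1/\alpha})$, even on uniform inputs and even if only
Bob produces an output.
\end{theorem}

So order two is the last order at which polylogarithmic error is possible.
Every finite order still admits a polynomial quantum advantage.

\subsection{Main Techniques}

We write inputs as sign vectors and estimate $S=\ip xy=n-2d$.

\paragraph{Weak rotations need little noise}
Suppose a party rotates a received register by the angle $b(x_i+sg)$, where
$g$ is a private standard Gaussian and $b,s$ are small. Publishing
$x_i+sg$ would reveal $x_i$ almost surely. The rotation reveals far less:
we show that its R\'enyi divergence of order $\alpha$ is small once
\begin{equation}
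 b\ll s^{\alpha-1}.
 \label{eq:rule}
\end{equation}
The noise can thus be much smaller than the bit it protects.

\paragraph{Inner products as phases}
One party, the \emph{prober}, sends registers whose reduced state depends
only slightly on each entry of its vector. The other, the \emph{responder},
rotates them weakly and returns them. The inner product of the two vectors
then appears as a phase on one qubit of the prober. Rotations of size
$b=1/D$ resolve it to about $D$.

\paragraph{Alternating noise cancellation}
Alice responds with $x+v_1$, where $v_1$ is her noise. The result is off by
$\ip{v_1}y$. To compute this term the parties exchange roles: Alice probes
with $v_1$ and Bob responds with $y+v_2$. The remaining error is
$\ip{v_1}{v_2}$, and they continue in the same way.

If $v_j$ has scale $s_j$, then stage $j$ needs rotations of size only
$s_{j-1}/D$. By~\eqref{eq:rule} we may take
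\[
 s_j^{\alpha-1}=s_{j-1}/D .
\]
For $\alpha\le2$ and $D>1$ the scales tend to zero. For $\alpha>2$ they
stop at $s=D^{-1/(\alpha-2)}$, which leaves an error of $\sqrt n\,s^2$.
Setting this equal to $D$ gives $D=n^{1/2-1/\alpha}$.

\paragraph{Local projectors and the characteristic function}
For the lower bound, both parties run the protocol on superposed inputs.
Privacy gives Alice one projector per coordinate that nearly fixes the final
state and leaves that coordinate slightly uncertain, and likewise for Bob.
Between these projectors, each factor $e^{\ii\theta x_ky_k}$ of
$e^{\ii\theta S}$ becomes a strict contraction. Multiplying the $n$
contractions shows that the error is spread out.

\subsection{Comparison to Previous Lower Bounds}

The bounds of~\cite{MMPRTV} use the independence of the inputs given a
classical transcript. They cover pure DP and approximate DP with
$\delta=o(1/n)$. Haitner et al.~\cite{HMST} removed a logarithmic loss for
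$\delta\le1/n^2$. Neither result applies to quantum messages.

These bounds also do not give $\sqrt n$ for classical R\'enyi privacy.
Converting a fixed order to $\delta=o(1/n)$ makes the likelihood-ratio
parameter polynomial in $n$. For small $\eps$ one could instead use the
information complexity of Gap-Hamming~\cite{KLLRX}. We give a direct proof
that works for all $\eps$.

Like~\cite{MMPRTV}, our quantum bound estimates an exponential sum of the
inner product. We replace their moment calculation by an operator
inequality, whose dependence on the likelihood ratio is what produces the
exponent $1/2-1/\alpha$.

\subsection{Organization of the Paper}

Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and
definitions. Section~\ref{sec:ideal} decomposes the inner product, and
Section~\ref{sec:protocol} realizes the decomposition privately.
Section~\ref{sec:lower} proves the lower bounds.
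Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss the scope of
the results.

\section{Related Work}
\label{sec:related}

\subsection{Differential privacy in two-party computation}

The closest work is~\cite{AK}, from which we take the problem and the RR
model. Classical protocols can beat $\sqrt n$ under computational privacy,
but doing so implies key agreement~\cite{HMST} and, at higher accuracy,
oblivious transfer~\cite{HMSTY}. Our expansion of a product into masked
terms resembles Beaver's multiplication identity~\cite{Beaver}, although
our masks are small and are never opened.

\subsection{Quantum privacy models}

R\'enyi DP is due to Mironov~\cite{Mironov}, and its quantum form appears
in~\cite{HRF}. Running a protocol coherently is a standard attack in quantum
two-party cryptography~\cite{Lo,SSS,BCS}. The resulting impossibility
theorems concern the secure realization of a fixed functionality, which DP
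does not require. Kasher and Kempe~\cite{KK} studied the inner product
modulo two under entangled side information.

Spencer et al.~\cite{Spencer} combine DP with entanglement-enhanced sensing
in networks. Our prober also acts as an entangled sensor, but its probe
encodes a second private input. The phase test uses the geometric phase of
oscillator displacements, familiar from~\cite{SM}, and Kitaev's multiscale
phase estimation~\cite{Kitaev}.

\section{Models and R\'enyi Privacy Preliminaries}
\label{sec:prelim}

Inputs are $x,y\in\{\pm1\}^n$. They are \emph{adjacent}, written $x\sim x'$,
if they differ in one coordinate. A protocol exchanges finitely many
registers of prescribed finite dimensions, and estimates lie in
$\{0,\dots,n\}$. Its \emph{error} is $\max_{x,y}\E|\widehat d-d|$ in an
honest execution.

For $\alpha>1$ put $\beta=(\alpha-1)/(2\alpha)$. The sandwiched R\'enyi
divergence~\cite{MDSFT,WWY} is
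\begin{align*}
 D_\alpha(\rho\Vert\sigma)&=\frac{\ln F_\alpha(\rho\Vert\sigma)}{\alpha-1},\\
 F_\alpha(\rho\Vert\sigma)&=\Tr\big(\sigma^{-\beta}\rho\,\sigma^{-\beta}\big)^\alpha .
\end{align*}
Inverses are taken on the support of $\sigma$, and the value is infinite
if $\rho$ is not supported there. We use three standard
facts~\cite{MDSFT,FL,Beigi}.
\begin{itemize}
\item[(F1)] $F_\alpha$ is jointly convex and does not increase under
channels.
\item[(F2)] In the Loewner order $\preceq$, $F_\alpha$ is nondecreasing in
$\rho$ and nonincreasing in $\sigma$.
\item[(F3)] For states, $D_\alpha$ is nondecreasing in $\alpha$, and
$\rho\preceq e^\eps\sigma$ implies $D_\alpha\le\eps$.
\end{itemize}

\begin{definition}[Retention-robust R\'enyi privacy]
\label{def:rr}
A protocol is \emph{$(\alpha,\eps)$-RR-private} if the following holds,
together with the same condition with the parties exchanged. Let Bob use
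any finite-dimensional interactive quantum strategy, with any initial side
state independent of Alice's input and coins. He may alter messages, keep
registers or abort. Let $\rho_x$ be his complete final state when Alice is
honest with input $x$. Then $D_\alpha(\rho_x\Vert\rho_{x'})\le\eps$ for all
$x\sim x'$.
\end{definition}

The quantifiers are those of the RR model in~\cite{AK}. Only the divergence
has changed.

Write $E_\lambda(\rho\Vert\sigma)=\Tr(\rho-\lambda\sigma)_+$. Suppose
$D_\alpha(\rho\Vert\sigma)\le\eps$, and let a test accept $\rho$ and
$\sigma$ with probabilities $p$ and $q$. By (F1),
\begin{equation}
 p^\alpha q^{1-\alpha}\le e^{(\alpha-1)\eps}.
 \label{eq:test}
\end{equation}
If $p>\lambda q$, this forces $p\le(e^\eps/\lambda)^{\alpha-1}$. Hence
\begin{equation}
 E_\lambda(\rho\Vert\sigma)\le(e^\eps/\lambda)^{\alpha-1}.
 \label{eq:tail}
\end{equation}

\section{The Alternating-Noise Decomposition}
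\label{sec:ideal}

In this section and the next, $\alpha\ge2$ and $0<\eps\le1$. Set
\begin{gather*}
 \ell=\lceil\log_2n\rceil+10,\qquad r=\frac1{\alpha-1},\qquad
 w_j=\sum_{i=1}^jr^i,\\
 D=n^{1/(2+4w_{\ell-1})},\qquad s_j=D^{-w_j}.
\end{gather*}
Then $1=s_0\ge s_1\ge\cdots$. Since $w_j=r(1+w_{j-1})$,
\begin{equation}
 s_j^{\alpha-1}=s_{j-1}/D .
 \label{eq:scales}
\end{equation}

Let $v_{-1}=x$ and $v_0=y$. For $1\le j\le\ell$ let $v_j=s_jg_j$, where the
$g_j$ are independent standard Gaussian vectors in $\mathbb R^n$. Alice
owns the vectors with odd index and Bob those with even index. Define
\[
 T_j=\ip{v_{j-2}+v_j}{v_{j-1}}\qquad(1\le j\le\ell).
\]
Each $T_j$ pairs a vector known to one party with a vector known to the
other.

\begin{lemma}[Residual error]
\label{lem:residual}
For all $x,y$,
\[
 \E\Big|S-\sum_{j=1}^\ell(-1)^{j-1}T_j\Big|\le D\le2n^{1/2-1/\alpha}.
\]
\end{lemma}

\begin{proof}
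We have $T_j=\ip{v_{j-2}}{v_{j-1}}+\ip{v_{j-1}}{v_j}$, so the sum
telescopes and leaves $\pm\ip{v_{\ell-1}}{v_\ell}$. The root mean square of
this term is
\[
 \sqrt n\,s_{\ell-1}s_\ell\le\sqrt n\,D^{-2w_{\ell-1}}=D .
\]

Put $m=\ell-1$. We claim that
\[
 \frac1{1+2w_m}\le1-\frac2\alpha+\frac1{2m}.
\]
For $\alpha=2$ this holds because $w_m=m$. For $\alpha>2$, let
$w=\lim_jw_j=1/(\alpha-2)$. Then $1/(1+2w)=1-2/\alpha$ and $w-w_m=r^mw$.
Using $w_m\ge mr^m$,
\[
 \frac1{1+2w_m}-\frac1{1+2w}
 =\frac{2r^mw}{(1+2w)(1+2w_m)}\le\frac1{2m}.
\]
Thus $D\le n^{1/2-1/\alpha}n^{1/(4m)}$, and $n^{1/(4m)}\le2$.
\end{proof}

\section{A Retention-Robust Realization}
\label{sec:protocol}

We use the parameters
\begin{gather*}
 q=2\sqrt\ell,\quad\Gamma=3\sqrt\ell,\quad R=200\ell,\quad
 N=2R\ell(\ell+1),\\
 \kappa=\frac{\eps}{72qN},\qquad\mu=\frac\eps{32\ell},\qquad
 \omega=\frac{(\mu/3)^\alpha}{8RqD}.
\end{gather*}

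\subsection{The phase test}

On the space with basis $\ket0,\dots,\ket\ell$, let
$a\ket k=\sqrt k\ket{k-1}$, and put
\[
 Q=a+a^\dagger,\qquad P=a^\dagger-a,\qquad
 C_t=\frac{e^{tQ}}{\Vert e^{tQ}\ket0\Vert}.
\]
The operator $Q$ is Hermitian, $P$ is anti-Hermitian, and both have norm
at most $q$. Label an eigenbasis of $Q$ by $\mathbb Z_{\ell+1}$.

In a \emph{phase test}, the prober has $p\in[-1,1]^n$ and the responder has
$\theta\in\mathbb R^n$. Write $t_i=\kappa p_i$.
\begin{enumerate}
\item The prober prepares a control qubit and registers $K_1,\dots,K_n$ in
the state
\[
 \frac1{\sqrt2}\Big(\ket0\ket0^{\otimes n}
 +\ket1\bigotimes_iC_{t_i}\ket0\Big).
\]
It coherently adds the label of $K_i$ to a register $M_i$ with initial label
zero, and sends $M_1,\dots,M_n$.
\item The responder applies $e^{\ii\theta_iQ}$ to each $M_i$ and returns
the registers.
\item The prober subtracts the label of $K_i$ from that of $M_i$. Controlled
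on the qubit being $1$, it applies $e^{-t_iP}$ to each $K_i$. It measures
the qubit with a designated Pauli observable, $\sigma_x$ or $\sigma_y$,
negates the result with probability $1/4$, and announces the sign.
\end{enumerate}

\begin{lemma}[Honest phase test]
\label{lem:phase}
Suppose $|\theta_i|\le1/(10q)$ for all $i$, and let $\varphi=2\ip t\theta$.
The mean of the announced sign is within $2^{-8}$ of $\frac12\cos\varphi$
for $\sigma_x$, and of $\frac12\sin\varphi$ for $\sigma_y$.
\end{lemma}

\begin{proof}
Copying the label, rotating $M_i$ and uncopying amounts to applying
$e^{\ii\theta_iQ}$ to $K_i$. We analyze one coordinate, with scalars
$|t|,|\theta|\le1/(10q)$.

For the untruncated oscillator, $e^{-tP}Qe^{tP}=Q+2t$ and
$e^{tQ}\ket0=e^{t^2}e^{tP}\ket0$. Therefore
\begin{equation}
 e^{-tP}e^{\ii\theta Q}e^{tQ}\ket0
 =e^{t^2+2\ii t\theta}e^{\ii\theta Q}\ket0 .
 \label{eq:loop}
\end{equation}
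Let $f(z)$ be the difference of the two sides for the truncated operators,
evaluated at $(zt,z\theta)$. Truncation does not affect a word of length at
most $\ell$ in $a,a^\dagger$ applied to $\ket0$. So the entire function $f$
vanishes to order $\ell+1$ at zero. On $|z|=2$ its norm is at most
$e^{0.6}+e^{0.23}<4$. The Schwarz lemma gives
$\Vert f(1)\Vert\le2^{1-\ell}$.

The right side of~\eqref{eq:loop} has norm at least one, so normalizing
both sides at most doubles their distance:
\[
 \big\Vert e^{-tP}e^{\ii\theta Q}C_t\ket0
 -e^{2\ii t\theta}e^{\ii\theta Q}\ket0\big\Vert\le2^{2-\ell}.
\]
Summing over coordinates, the state before measurement is within
$n2^{2-\ell}\le2^{-8}$ of
\[
 \frac{\ket0+e^{\ii\varphi}\ket1}{\sqrt2}\otimes
 \bigotimes_ie^{\ii\theta_iQ}\ket0 .
\]
The mean of the announced sign is the expectation of $\sigma_x/2$ or
$\sigma_y/2$, which proves the lemma.
\end{proof}

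\subsection{Privacy and accuracy}

Algorithm~\ref{alg:main} estimates each $T_j$ at $\ell+1$ scales. It runs
$N$ tests in total, all in parallel.

\begin{algorithm}[t]
\caption{Alternating-Noise Protocol}
\label{alg:main}
\begin{algorithmic}[1]
\State Each party privately samples its vectors $v_j$.
\State For $1\le j\le\ell$ and $0\le k\le\ell$, schedule $R$ tests with
$\sigma_x$ and $R$ tests with $\sigma_y$. The owner of $v_{j-1}$ probes with
$p=v_{j-1}/(\Gamma s_{j-1})$, clipped entrywise to $[-1,1]$. The other party
responds with
\[
 \theta=2^{-k}\omega s_{j-1}(v_{j-2}+v_j).
\]
\State \textbf{Alice $\to$ Bob:} her probes.
\State \textbf{Bob $\to$ Alice:} his responses and his probes.
\State \textbf{Alice $\to$ Bob:} her responses and her signs.
\State \textbf{Bob $\to$ Alice:} his signs.
\State For each $j,k$, let $\widehat\varphi_{j,k}\in(-\pi,\pi]$ be the
argument of $\bar u+\ii\bar v$, where $\bar u$ and $\bar v$ average the
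$\sigma_x$ and $\sigma_y$ signs.
\State Set $f_{j,\ell}=\widehat\varphi_{j,\ell}$. For $k=\ell-1,\dots,0$,
let $f_{j,k}$ be the point of $\widehat\varphi_{j,k}+2\pi\mathbb Z$ nearest
to $2f_{j,k+1}$.
\State Set $\widehat S=\frac\Gamma{2\kappa\omega}\sum_j(-1)^{j-1}f_{j,0}$.
\State Both output the element of $\{0,\dots,n\}$ nearest to
$(n-\widehat S)/2$. All ties are broken by a fixed public rule.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Retention-robust protocol]
\label{thm:upper}
Let $n\ge1$, $\alpha\ge2$ and $0<\eps\le1$. Algorithm~\ref{alg:main} is
$(\alpha,\eps)$-RR-private. It sends $O(n\ell^3\log\ell)$ qubits in four
messages, and honest parties always agree. Its error is
\[
 O\big(\eps^{-1}(96\ell/\eps)^\alpha\,\ell^{13/2}\,n^{1/2-1/\alpha}\big),
\]
where the implied constant is absolute.
\end{theorem}

\begin{proof}
Each of the $N=O(\ell^3)$ tests sends $n$ registers of dimension $\ell+1$ in
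each direction. The output depends only on the announced signs, so it is
common.

\emph{Accuracy.} Except with probability $2n\ell e^{-9\ell/2}$, every entry
of every $g_j$ is at most $\Gamma$ in absolute value. Then no clipping
occurs, and $|\theta_i|\le2\Gamma\omega\le1/(10q)$ in every test. The phase
of a test with indices $j,k$ is
\[
 \varphi_{j,k}=2^{-k}\frac{2\kappa\omega}\Gamma T_j ,
\]
and $|\varphi_{j,\ell}|\le2^{-\ell}\cdot2n/(10q)^2\le1$.

By Hoeffding's inequality, each of the $2\ell(\ell+1)$ averages is within
$1/5$ of its mean, except with probability $2e^{-4\ell}$. If all of them
are, Lemma~\ref{lem:phase} puts $\bar u+\ii\bar v$ within $\sqrt2/4$ of
$\frac12e^{\ii\varphi_{j,k}}$. So $\widehat\varphi_{j,k}$ is within
$\pi/4<1$ of $\varphi_{j,k}$ modulo $2\pi$.

Downward induction now gives $|f_{j,k}-\varphi_{j,k}|\le1$. Indeed, the
correct representative is within $1+2<\pi$ of $2f_{j,k+1}$, so it is the
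nearest one.

The total failure probability is at most $1/n$, and a failure costs at most
$n$. Rounding gives $|\widehat d-d|\le|\widehat S-S|$. By
Lemma~\ref{lem:residual},
\[
 \E|\widehat d-d|\le D+\frac{\ell\Gamma}{2\kappa\omega}+1 .
\]
Substituting the parameters gives the stated bound.

\emph{Privacy.} We treat Alice. The proof for Bob uses even indices in place
of odd ones. An adversary that aborts can instead set its state aside and
continue with dummy messages, so by (F1) we may assume that it finishes.

Fix $x\sim x'$, differing in coordinate $i$, and let $\rho,\rho'$ be Bob's
final states. Define a \emph{muted} execution in which Alice replaces $p_i$
by zero whenever she probes. Let $\bar\rho,\bar\rho'$ be Bob's states in
muted executions. Apply Claim~\ref{clm:prober} for each value of Alice's
noise and average. Since $12\kappa qN=\eps/6$,
\[
 \rho\preceq e^{\eps/6}\bar\rho,\qquad
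 \rho'\succeq e^{-\eps/6}\bar\rho' .
\]
By (F2), homogeneity and $(2\alpha-1)/(\alpha-1)\le3$,
\begin{equation}
 D_\alpha(\rho\Vert\rho')\le D_\alpha(\bar\rho\Vert\bar\rho')+\eps/2 .
 \label{eq:muted}
\end{equation}

By joint convexity it suffices to bound the last divergence with Alice's
noise fixed in all coordinates other than $i$. In a muted execution, $x_i$
and the numbers $g_{j,i}$ then enter only through one unitary, applied when
Alice responds:
\[
 \exp\Big(\ii\sum_{j\text{ odd}}(v_{j-2,i}+v_{j,i})H_j\Big).
\]
Here $H_j$ is the sum, over the tests of stage $j$, of
$2^{-k}\omega s_{j-1}Q$ acting on that test's register $M_i$. The $H_j$
commute, and
\[
 \Vert H_j\Vert\le4Rq\omega s_{j-1}.
\]
Set $H_j=0$ for $j>\ell$, and let $G_j=s_j(H_j+H_{j+2})$ for odd $j\le\ell$.
The sum in the exponent equals $x_iH_1+\sum_jg_{j,i}G_j$. Moreover,
telescoping gives
\[
 H_1=\sum_{j\text{ odd}}(-1)^{(j-1)/2}\,G_j/s_j .
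\]
Flipping $x_i$ therefore has exactly the effect of shifting each $g_{j,i}$
by some $h_j=\pm2/s_j$. Using~\eqref{eq:scales},
\begin{align*}
 (1+|h_j|)\Vert G_j\Vert^{1/\alpha}
 &\le\frac3{s_j}\big(8Rq\omega s_js_{j-1}\big)^{1/\alpha}\\
 &=3(8Rq\omega D)^{1/\alpha}=\mu .
\end{align*}

Let $\Phi$ be a purification of the joint state just before Alice responds,
with $e^{\ii x_i'H_1}$ applied to it. Everything after the response is a
channel independent of $x_i$ and the $g_{j,i}$. Claim~\ref{clm:dephase} and
(F1) give $D_\alpha(\bar\rho\Vert\bar\rho')\le16\ell\mu=\eps/2$. Together
with~\eqref{eq:muted}, this proves privacy.
\end{proof}

\begin{claim}[Privacy of probing]
\label{clm:prober}
Fix an honest party's input and noise, a coordinate $i$, and an adversary
that finishes the protocol. Let $\rho$ be the adversary's final state, and
let $\bar\rho$ be that state when the honest party uses $p_i=0$ in all its
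probes. Then
\[
 e^{-12\kappa qN}\bar\rho\preceq\rho\preceq e^{12\kappa qN}\bar\rho .
\]
\end{claim}

\begin{proof}
The operator $C_t$ on $K_i$ is diagonal in the eigenbasis of $Q$. It
therefore commutes with the addition and subtraction of labels. It also
commutes with the adversary's actions, since $K_i$ is never sent. Hence the
state before the prober's measurement is obtained from the execution with
$p=0$ by applying
\[
 O_p=\ket0\!\bra0\otimes I+\ket1\!\bra1\otimes\bigotimes_ke^{-t_kP}C_{t_k}
\]
to the control qubit and $K_1,\dots,K_n$.

Let $A_b$ be the effect on the control qubit for announcing the sign $b$.
Its spectrum lies in $[1/4,3/4]$. For a string of announced signs, the
adversary's subnormalized state is
\begin{equation}
 \Tr_{\rm honest}\Big[\Big(\bigotimes_{\rm tests}O_p^\dagger A_bO_p\Big)\chi\Big],
 \label{eq:view}
\end{equation}
where the joint state $\chi$ does not depend on the probing vectors. This
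expression is monotone in the tensor product. The honest party sends nothing
after the message containing its signs.

Let $\bar p$ be $p$ with entry $i$ set to zero. Then $O_p=VO_{\bar p}$,
where $V$ applies $e^{-t_iP}C_{t_i}$ to $K_i$ when the control is $1$. Both
$V$ and $V^{-1}$ are within $e^{3\kappa q}-1$ of the identity. So
\[
 \big\Vert A_b^{1/2}V^{\pm1}A_b^{-1/2}\big\Vert
 \le1+\sqrt3\,(e^{3\kappa q}-1)\le e^{6\kappa q}.
\]
It follows that $O_p^\dagger A_bO_p$ lies between $e^{-12\kappa q}$ and
$e^{12\kappa q}$ times $O_{\bar p}^\dagger A_bO_{\bar p}$. Take the tensor
product over at most $N$ tests and insert it in~\eqref{eq:view}.
\end{proof}

\begin{claim}[Privacy of noisy weak rotations]
\label{clm:dephase}
Let $G_1,\dots,G_J$ be commuting Hermitian matrices and $\Phi$ a unit
vector. For $h\in\mathbb R^J$ and a standard Gaussian $g\in\mathbb R^J$, let
\[
 \rho_h=\E_g\,e^{\ii(h+g)\cdot G}\,\Phi\Phi^\dagger e^{-\ii(h+g)\cdot G}.
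\]
Suppose $\alpha\ge2$ and
$(1+|h_j|)\Vert G_j\Vert^{1/\alpha}\le\mu\le1/4$ for all $j$. Then
$D_\alpha(\rho_h\Vert\rho_0)\le16J\mu$.
\end{claim}

\begin{proof}
For $m\in\mathbb Z_{\ge0}^J$ define
\[
 u_m=\prod_j\frac{(\ii G_j)^{m_j}e^{-G_j^2/2}}{\sqrt{m_j!}}\;\Phi,
 \qquad u'_m=e^{\ii h\cdot G}u_m .
\]
For real $b,c$ and a scalar standard Gaussian $g$,
\[
 \E e^{\ii g(b-c)}=e^{-b^2/2}e^{-c^2/2}\sum_{m\ge0}(bc)^m/m! .
\]
Applying this in a joint eigenbasis of the $G_j$ shows that
\[
 \sigma:=\rho_0=\sum_mu_mu_m^\dagger,\qquad
 \rho_h=\sum_mu'_mu'^\dagger_m .
\]

Since $u_mu_m^\dagger\preceq\sigma$, the vector $u_m$ lies in the support of
$\sigma$ and $u_m^\dagger\sigma^{-1}u_m\le1$. As $2\beta=1-1/\alpha$,
H\"older's inequality gives
\begin{equation}
 \Vert\sigma^{-\beta}u_m\Vert\le\Vert u_m\Vert^{1/\alpha}
 \le\prod_j\Vert G_j\Vert^{m_j/\alpha}.
 \label{eq:holder}
\end{equation}

Expanding the exponential expresses $u'_m$ through the vectors $u_{m+k}$:
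\[
 u'_m=\sum_{k\in\mathbb Z_{\ge0}^J}\prod_j
 \left(\frac{h_j^{k_j}}{k_j!}\sqrt{\frac{(m_j+k_j)!}{m_j!}}\right)u_{m+k}.
\]
In particular, $u'_m$ lies in the support of $\sigma$. The $j$th factor has
absolute value at most $|h_j|^{k_j}2^{(m_j+k_j)/2}$, because
$\binom{m_j+k_j}{k_j}\le2^{m_j+k_j}$. By~\eqref{eq:holder},
\begin{align*}
 \sum_m\Vert\sigma^{-\beta}u'_m\Vert
 &\le\prod_j\sum_{m_j,k_j\ge0}(\sqrt2\mu)^{m_j+k_j}\\
 &=(1-\sqrt2\mu)^{-2J}\le e^{4J\mu}.
\end{align*}
The triangle inequality for the Schatten $\alpha$-norm now gives
\[
 \Vert\sigma^{-\beta}\rho_h\sigma^{-\beta}\Vert_\alpha
 \le\sum_m\Vert\sigma^{-\beta}u'_m\Vert^2\le e^{8J\mu}.
\]
The divergence is $\alpha/(\alpha-1)\le2$ times the logarithm of this norm.
\end{proof}

\section{Quantum and Classical Lower Bounds}
\label{sec:lower}

For $\lambda>1$ put $\tau=(\lambda-1)/(\lambda+1)$. Then
\[
 1-\tau^2=\frac{4\lambda}{(\lambda+1)^2}\ge\frac1\lambda .
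\]

\subsection{Quantum protocols}

\begin{theorem}[Quantum lower bound]
\label{thm:lower}
Let $\alpha>2$, $\eps>0$ and $n^{1/2-1/\alpha}\ge64e^\eps$. In every
$(\alpha,\eps)$-RR-private protocol, Bob's estimate on independent uniform
inputs satisfies
\[
 \E|\widehat d-d|\ge\frac{n^{1/2-1/\alpha}}{192\,e^\eps}.
\]
\end{theorem}

\begin{proof}
For each input, a party's strategy can be realized by a sequence of
isometries with finite-dimensional memory~\cite{GW}. Let both parties prepare
their inputs in uniform superposition and apply these isometries, controlled
on the input. Call the final pure state $\psi$.

Let $X_k$ and $Y_k$ be the $\pm1$ observables of the input qubits, and let
$S=\sum_kX_kY_k$. Let $W$ be the observable $n-2\widehat d$ on Bob's output
register. These observables commute. Their joint law in $\psi$ is that of an
honest execution on uniform inputs.

Write $\psi=2^{-n/2}\sum_x\ket x\psi_x$. Bob's marginal of $\psi_x$ is his
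final state when he runs the superposed strategy against an honest Alice
with input $x$. Definition~\ref{def:rr} covers this strategy, so these
marginals satisfy~\eqref{eq:tail}. The same holds with the parties
exchanged.

Choose $\lambda=2e^\eps(64n)^{1/\alpha}$. Then $\lambda\ge2$, and
\[
 \frac{(e^\eps/\lambda)^{\alpha-1}}{\lambda-1}
 \le2e^{(\alpha-1)\eps}\lambda^{-\alpha}\le\frac1{64n}.
\]
Claim~\ref{clm:proj} supplies projectors $\Pi_1,\dots,\Pi_n$ on Alice's side
and $\Pi'_1,\dots,\Pi'_n$ on Bob's side.

For a projector $\Pi$ and any vector $\phi$, the decomposition
\[
 \psi-\Pi\phi=(I-\Pi)\psi+\Pi(\psi-\phi)
\]
is orthogonal. By induction, applying all the $\Pi_k$ in any order moves
$\psi$ by at most $\sqrt{n/(64n)}=1/8$. The same is true of the $\Pi'_k$.

Let $U_k=e^{\ii\theta X_kY_k}$. Both $\Pi_k$ and $\Pi'_k$ commute with $U_j$
for $j\ne k$, and each of Alice's projectors commutes with each of Bob's.
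Hence
\[
 \Pi_1\cdots\Pi_n\,e^{\ii\theta S}\,\Pi'_1\cdots\Pi'_n
 =(\Pi_1U_1\Pi'_1)\cdots(\Pi_nU_n\Pi'_n).
\]
By Claim~\ref{clm:contract}, this operator has norm at most
$\exp(-n\sin^2(2\theta)/(8\lambda^2))$.

Now consider $\ip{e^{\ii\theta W}\psi}{e^{\ii\theta S}\psi}$. Replace the
left $\psi$ by $\Pi_n\cdots\Pi_1\psi$ and the right one by
$\Pi'_1\cdots\Pi'_n\psi$. This changes the inner product by at most $1/4$.
Since $W$ commutes with Alice's projectors, we obtain
\begin{equation}
 \big|\E e^{\ii\theta(S-W)}\big|
 \le\exp\Big(-\frac{n\sin^2(2\theta)}{8\lambda^2}\Big)+\frac14 .
 \label{eq:char}
\end{equation}

Take $\theta=3\lambda/\sqrt n$. As $\lambda\le16e^\eps n^{1/\alpha}$, the
hypothesis gives $\theta\le3/4<\pi/4$. So $\sin2\theta\ge4\theta/\pi$, and
the right side of~\eqref{eq:char} is at most $e^{-18/\pi^2}+1/4<1/2$.
Therefore
\[
 \theta\,\E|S-W|\ge\E\big|1-e^{\ii\theta(S-W)}\big|\ge\tfrac12 .
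\]
Finally, $|\widehat d-d|=|S-W|/2$, so
$\E|\widehat d-d|\ge\sqrt n/(12\lambda)$.
\end{proof}

\begin{claim}[Local projectors]
\label{clm:proj}
Let $\psi=2^{-n/2}\sum_x\ket x\psi_x$, where $\psi_x$ is a unit vector on
Alice's workspace and Bob's system. Suppose Bob's marginals satisfy
$E_\lambda(\rho_x\Vert\rho_{x'})\le\delta$ for all $x\sim x'$. After
enlarging Alice's workspace, there are projectors $\Pi_k$ on her side that
commute with $X_j$ for $j\ne k$ and satisfy
\[
 \Vert\Pi_kX_k\Pi_k\Vert\le\tau,\qquad
 \Vert(I-\Pi_k)\psi\Vert^2\le\frac\delta{\lambda-1}.
\]
\end{claim}

\begin{proof}
Fix $k$ and the other coordinates of $x$. Let $\psi_\pm$ and $\rho_\pm$
correspond to $x_k=\pm1$. Define
\[
 B_\pm=(\rho_\pm-\lambda\rho_\mp)_+,\qquad
 N_\pm=\frac{B_\pm+\lambda B_\mp}{\lambda^2-1}.
\]
Then $\Tr N_\pm\le\delta/(\lambda-1)$ and $B_\pm+N_\pm=\lambda N_\mp$. So
the operators $\tilde\rho_\pm=\rho_\pm+N_\pm$ satisfy
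$\tilde\rho_\pm\preceq\lambda\tilde\rho_\mp$.

Purify $N_\pm$ by vectors $\nu_\pm$ whose parts on Alice's side lie in a new
orthogonal summand of her workspace. Put
\[
 \phi=\frac1{\sqrt2}\sum_{b=\pm1}\ket b(\psi_b+\nu_b),
\]
and let $\Pi$ project onto the support of Alice's marginal of $\phi$.

Every vector in the range of $\Pi$ has the form $v=(I\otimes z^\dagger)\phi$
for some vector $z$ on Bob's side. For such $v$,
\begin{align*}
 |v^\dagger X_kv|&=\tfrac12|z^\dagger(\tilde\rho_+-\tilde\rho_-)z|\\
 &\le\tfrac\tau2z^\dagger(\tilde\rho_++\tilde\rho_-)z=\tau\Vert v\Vert^2 .
\end{align*}
Also, $\Pi$ fixes $\phi$, and the squared distance from $\phi$ to
$2^{-1/2}\sum_b\ket b\psi_b$ is at most $\delta/(\lambda-1)$. Let $\Pi_k$ be
the direct sum of these projectors over the other coordinates of $x$.
\end{proof}

\begin{claim}[One-coordinate contraction]
\label{clm:contract}
Let $X,Y$ be Hermitian involutions on two different systems. Let $\Pi,\Pi'$
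be projectors on the respective systems, with
$\Vert\Pi X\Pi\Vert\le\tau$ and $\Vert\Pi'Y\Pi'\Vert\le\tau$, where
$\tau<1$. Then
\[
 \Vert\Pi\,e^{\ii\theta X\otimes Y}\,\Pi'\Vert^2
 \le1-\tfrac14(1-\tau^2)^2\sin^2(2\theta).
\]
\end{claim}

\begin{proof}
We use the usual two-dimensional (Jordan) blocks. Choose an orthonormal
eigenbasis $\{e_a\}$ of $\Pi X\Pi$ on the range of $\Pi$, with eigenvalues
$m_a$. Since $X^2=I$,
\[
 Xe_a=m_ae_a+c_a\tilde e_a,\qquad c_a=\sqrt{1-m_a^2},
\]
where the $\tilde e_a$ are orthonormal and orthogonal to that range. In the
same way, write $Yf_b=m'_bf_b+c'_b\tilde f_b$.

The operator in question is
$\cos\theta\,\Pi\otimes\Pi'+\ii\sin\theta\,\Pi X\otimes Y\Pi'$. Its nonzero
part is an orthogonal direct sum of blocks. Block $(a,b)$ maps the span of
$e_a\otimes f_b$ and $\tilde e_a\otimes f_b$ to the span of $e_a\otimes f_b$
and $e_a\otimes\tilde f_b$, with matrix
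\[
 \cos\theta\begin{pmatrix}1&0\\0&0\end{pmatrix}
 +\ii\sin\theta\begin{pmatrix}m'_b\\c'_b\end{pmatrix}
 \begin{pmatrix}m_a&c_a\end{pmatrix}.
\]
Its squared Frobenius norm is $1$, and its determinant is
$\ii c_ac'_b\sin\theta\cos\theta$. Its singular values
$\sigma_1\ge\sigma_2$ therefore satisfy
\[
 \sigma_1^2=1-\sigma_2^2\le1-\sigma_1^2\sigma_2^2
 =1-\tfrac14(c_ac'_b)^2\sin^2(2\theta).
\]
It remains to note that $c_ac'_b\ge1-\tau^2$.
\end{proof}

\subsection{Classical protocols}

\begin{theorem}[Classical lower bound]
\label{thm:classical}
Fix $\alpha>1$ and $\eps>0$. Every classical $(\alpha,\eps)$-RR-private
protocol has expected error $\Omega(\sqrt n)$ on independent uniform inputs.
\end{theorem}

\begin{proof}
Let $X,Y$ be the inputs, $S=\ip XY$, and $T$ the transcript. A party may
record $T$, so its law is R\'enyi private in each input. Given $T$, Alice's
input and coins are independent of Bob's. Let $W$ be any function of Bob's
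view, and define
\begin{align*}
 \xi_k&=X_k-\E[X_k\mid X_{<k},T],&a_k&=\E[\xi_k^2\mid T],\\
 \zeta_k&=Y_k-\E[Y_k\mid Y_{>k},T],&b_k&=\E[\zeta_k^2\mid T].
\end{align*}

Condition on $T$. The products $\xi_k\zeta_k$ are mutually orthogonal, and
each is orthogonal to $W$. Also, $\xi_k\zeta_k$ is orthogonal to $X_jY_j$
for $j\ne k$: use $\xi_k$ if $j<k$ and $\zeta_k$ if $j>k$. Its inner product
with $X_kY_k$ and its squared norm both equal $a_kb_k$. Bessel's inequality
gives
\begin{equation}
 \E(S-W)^2\ge\sum_k\E[a_kb_k].
 \label{eq:bessel}
\end{equation}

Let $L_k$ be the probability of $T$ under the true inputs, divided by its
probability when $X_k$ is flipped. Put $m_k=\E[X_k\mid X_{-k},T]$. Then
$|m_k|=|L_k-1|/(L_k+1)$. We have $\E L_k^{\alpha-1}\le e^{(\alpha-1)\eps}$
and $\E L_k^{-1}\le1$. With $\lambda=\max\{8,e^\eps8^{1/(\alpha-1)}\}$,
Markov's inequality gives
\[
 \Pr[|m_k|>\tau]\le(e^\eps/\lambda)^{\alpha-1}+1/\lambda\le1/4 .
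\]

Let $\pi_k=\Pr[|m_k|>\tau\mid T]$, and define $\pi'_k$ likewise for Bob.
Further conditioning cannot increase expected variance, so
\[
 a_k\ge\E[1-m_k^2\mid T]\ge(1-\pi_k)/\lambda .
\]
Thus $a_kb_k\ge(1-\pi_k-\pi'_k)/\lambda^2$, and~\eqref{eq:bessel} is at
least $n/(2\lambda^2)$.

Apply this to $W=\E[S\mid\widehat d\,]$. By Jensen's inequality,
$\Vert S-W\Vert_4\le2\Vert S\Vert_4\le2\cdot3^{1/4}\sqrt n$ and
$\E|S-W|\le4\,\E|\widehat d-d|$. H\"older's inequality finishes the proof:
\[
 \E|S-W|\ge\frac{\Vert S-W\Vert_2^3}{\Vert S-W\Vert_4^2}
 =\Omega(\sqrt n).\qedhere
\]
\end{proof}

\subsection{Advantage}

\begin{corollary}[Optimal exponents]
Fix $\alpha>1$ and $\eps>0$. Among common-output $(\alpha,\eps)$-RR-private
protocols, the optimal quantum error is
$\widetilde\Theta(n^{\max\{0,1/2-1/\alpha\}})$ and the optimal classical
error is $\Theta(\sqrt n)$.
\end{corollary}

\begin{proof}
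For the quantum upper bound, use Theorem~\ref{thm:upper} with parameters
$\max\{\alpha,2\}$ and $\min\{\eps,1\}$, together with (F3).
Theorem~\ref{thm:lower} gives the lower bound for $\alpha>2$.

For $\alpha\le2$ we need only error $\Omega(1)$. Fix $y$ and $x\sim x'$, and
let $p$ be the probability that Bob is exactly right on $(x,y)$. If
$p\le1/2$, the error is at least $1/2$. Otherwise, \eqref{eq:test} shows
that he gives that same answer on $(x',y)$, where it is wrong, with
probability at least $2^{-\alpha/(\alpha-1)}e^{-\eps}$.

The classical bounds follow from Theorem~\ref{thm:classical} and the
randomized-response protocol of~\cite{AK}. That protocol is pure $\eps$-DP
in the RR model and has error $O(\sqrt n)$, so (F3) applies.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Interpreting the Privacy Notions}

The exponent does not depend on the choice between sandwiched and measured
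R\'enyi divergence. Our protocol satisfies the sandwiched bound, which
implies the measured one. The lower bounds use only the statistics of
measurements.

By~\eqref{eq:tail}, the protocol is
$(\eps+\frac{\ln(1/\delta)}{\alpha-1},\delta)$-DP for all $\delta>0$ at
once. We do not claim that it is DP with a constant first parameter and
$\delta=o(1/n)$, which is the strong approximate regime of~\cite{AK}.

Theorem~\ref{thm:lower} is uniform in $\alpha$, so it also constrains
stronger notions. Under $\varrho$-concentrated privacy~\cite{BS}, meaning
$D_\alpha\le\varrho\alpha$ for all $\alpha>1$, choose
$\alpha=\sqrt{(\ln n)/\varrho}$. For fixed $\varrho$ and large $n$, the error
is then at least
\[
 \frac{\sqrt n}{192}\,e^{-2\sqrt{\varrho\ln n}}=n^{1/2-o(1)}.
\]
Under pure DP, letting $\alpha\to\infty$ gives $\Omega(\sqrt n)$ for fixed
$\eps$. Neither notion admits a polynomial quantum advantage for this
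problem in the RR model.

\subsection{Verification and Superposed Inputs}

Alabi and Khabiboulline suggest testing returned states as a route from
KHNP honesty to stronger security. Such tests cannot overcome
Theorem~\ref{thm:lower}. To the other party, the attacker in its proof is
indistinguishable from an honest party with a uniformly random input. It
therefore passes every check that honest parties always pass. The KHNP
theorem of~\cite{AK} avoids this attack because it assumes classical inputs
and classical random tapes.

\section{Conclusion}
\label{sec:conclusion}

For Hamming distance under R\'enyi privacy of fixed order $\alpha>1$, quantum
communication gives an unconditional advantage against malicious parties.
The optimal error exponent is zero up to order two and $1/2-1/\alpha$ beyond
it, while the classical exponent is always $1/2$. We have not optimized the
constants or the logarithms, and our upper and lower bounds differ by a
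polylogarithmic factor. In particular, we do not know whether the error can
be made independent of $n$ for $\alpha\le2$.

\end{document}
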